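\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Non-Splitting Coflow Scheduling with Circuit Reuse:\\ An 8-Approximation for the Makespan\\ in Heterogeneous Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coflow is a set of data transfers that is finished only when all of its transfers are. We schedule coflows on $m$ parallel network cores with different rates and reconfiguration delays. Each core is an Electronic Packet Switch (EPS), a not-all-stop Optical Circuit Switch (OCS), or an all-stop OCS. A flow may be interrupted and resumed, but it must stay on one core. When flows of the same port pair may share a circuit, the known approximation ratios for networks with OCS cores grow linearly with $\min\{\tau,m\}$, where $\tau$ is the largest number of flows at a port. Chen asked whether a constant ratio is possible. We give a deterministic polynomial-time algorithm with makespan ratio $2\min\{\tau,m,4\}\le 8$ for every mixture of the three core types. Its main step groups the flows of each port pair into bundles before their cores are chosen, which removes the shared setup variables from the linear program. We also improve the known constants in the two settings where circuits are not shared: from $3$ to $14/5$ when all cores are EPS, and from $6$ (not-all-stop) and $12$ (all-stop) to $35/6$ when a circuit carries only one flow. For the total weighted completion time with release times, we obtain ratio $44$ with shared circuits, $32$ with one flow per circuit, and $16.5$ when all cores are EPS. Unless $\mathrm{P}=\mathrm{NP}$, no makespan ratio below $2$ is possible, even for three OCS cores.

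\medskip
\noindent\textbf{Keywords:} coflow, approximation algorithms, optical circuit switch, setup times, heterogeneous parallel network.
\end{abstract}

\section{Introduction}\label{sec:intro}
A stage of a data-parallel computation usually has to wait for a whole set of transfers between machines. Such a set is called a coflow~\cite{Chowdhury2012}. A network scheduler may minimize the time at which the last coflow finishes (the \emph{makespan}), or the \emph{total weighted completion time} of the coflows.

\textbf{Background: parallel switching fabrics.} We work in the model of Chen~\cite{ChenA}, in which the same input and output ports are connected by $m$ switches, called cores. An Electronic Packet Switch (EPS) can share a port among flows at no cost. An Optical Circuit Switch (OCS) connects the ports by a matching of circuits and needs a reconfiguration delay to establish a circuit. This delay blocks only the two ports involved in a \emph{not-all-stop} OCS, and all ports in an \emph{all-stop} OCS. A schedule is \emph{non-splitting} if each flow uses a single core.

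\textbf{Circuit reuse.} Different coflows may contain flows between the same two ports. In~\cite{ChenA}, one circuit can serve all of them after a single delay. We call this the \emph{reuse model}. In the \emph{per-flow model}, a circuit serves only one flow. The two optima can differ by an unbounded factor, for example when many tiny flows have the same endpoints. A guarantee for the per-flow model therefore does not transfer to the reuse model.

\textbf{Known guarantees.} Let $\tau$ be the largest number of flows at a port. For the makespan in the reuse model, the main theorem of~\cite{ChenA} gives the ratios $\min\{\tau,m\}$, $2\min\{\tau,m\}$, and $2\min\{2\tau-1,m+\tau-1,2m\}$ for EPS, not-all-stop, and all-stop cores. That paper asks whether hybrid networks admit a ratio independent of $m$ and $\tau$. Chen~\cite{ChenB} later obtained the constants $3$, $6$, and $12$ in the per-flow model and left the reuse model open.

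\textbf{Technical challenge.} The rounding in~\cite{ChenB} needs the load of a port to be linear in the assignment, and shared delays destroy this property. A fractional solution may send half of every flow of a port pair through one fast OCS core, paying for half a circuit, and spread the other halves over many slow cores. If we charge each flow its own delay, we overload the fast core. If we treat the pair as one item, it does not fit on any slow core. We instead cut the flows of the pair into \emph{bundles} whose sizes adapt to the fractional solution. The bundles are large enough on average to pay for their own circuits, and each is small enough for every core that may receive it. Loads are then linear again.

\subsection{Our Contributions}
All our algorithms are deterministic and run in polynomial time. As in~\cite{ChenA}, a flow may be interrupted and resumed on its core, and every establishment of a circuit is paid for. Table~\ref{tab:results} lists the bounds.
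\begin{itemize}
\item \textbf{Makespan with circuit reuse.} We obtain the ratio $2\min\{\tau,m,4\}\le 8$ for any mixture of core types (Theorem~\ref{thm:main}). This answers the question of~\cite{ChenA,ChenB}. The main new tool is the bundling lemma (Lemma~\ref{lem:bundle}).
\item \textbf{Makespan without shared circuits.} If all cores are EPS, a greedy rule achieves $14/5$ (Theorem~\ref{thm:main}). In the per-flow model, we obtain $35/6$ for any mixture of core types (Theorem~\ref{thm:perflow}). Thus all three makespan constants of~\cite{ChenB} are improved in their own model.
\item \textbf{Total weighted completion time.} With arbitrary release times, we obtain $44$ in the reuse model, $32$ in the per-flow model, and $16.5$ if all cores are EPS (Theorem~\ref{thm:wct}).
\item \textbf{Hardness.} Approximating the makespan within a constant factor below $2$ is NP-hard for three OCS cores, in both models (Proposition~\ref{prop:hard}).
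\end{itemize}

\begin{table}[t]
\caption{Approximation ratios. WCT is the total weighted completion time with release times. Where a previous entry is a constant, smaller ratios were known for very small $\tau$ or $m$.}
\label{tab:results}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{|l|l|c|c|c|c|}
\hline
 & & \multicolumn{2}{c|}{Makespan} & \multicolumn{2}{c|}{WCT}\\ \cline{3-6}
Model & Cores & Previous & Here & Previous & Here\\ \hline
Either & EPS & $\min\{\tau,m,3\}$~\cite{ChenA,ChenB} & $\min\{\tau,m,\frac{14}{5}\}$ & $32$~\cite{ChenB} & $16.5$\\ \hline
Reuse & No all-stop & $2\min\{\tau,m\}$~\cite{ChenA} & $2\min\{\tau,m,4\}$ & $O(\min\{\tau,m\})$~\cite{ChenA} & $44$\\
Reuse & Any & $2\min\{2\tau{-}1,m{+}\tau{-}1,2m\}$~\cite{ChenA} & $2\min\{\tau,m,4\}$ & $O(\min\{\tau,m\})$~\cite{ChenA} & $44$\\ \hline
Per-flow & No all-stop & $6$~\cite{ChenB} & $35/6$ & $64$~\cite{ChenB} & $32$\\
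Per-flow & Any & $12$~\cite{ChenB} & $35/6$ & $128$~\cite{ChenB} & $32$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Earlier work is discussed in Section~\ref{sec:related}, and the model is defined in Section~\ref{sec:model}. Section~\ref{sec:makespan} treats the makespan. Section~\ref{sec:wct} treats the weighted objective and ends with the hardness result. Open questions are collected in Section~\ref{sec:conclusion}.

\section{Related Work}\label{sec:related}
\subsection{EPS-based Networks}
On one EPS core, a Birkhoff--von Neumann decomposition gives the optimal makespan, and Qiu \textit{et al.}~\cite{Qiu2015} used it to approximate the weighted objective within a constant. For cores of different rates, Huang \textit{et al.}~\cite{Weaver} obtained a makespan ratio of at most $m$, and Chen obtained $O(\log m/\log\log m)$~\cite{Chen2023} and then $3$~\cite{ChenB}. For cores of equal rate, the makespan problem is that of routing unsplittable flows in a Clos network with minimum congestion. Ferreira \textit{et al.}~\cite{Ferreira} gave a $9/5$-approximation for this special case and showed that ratios below $3/2$ are NP-hard. Our bound $14/5$ is an improvement for unequal rates only.

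\subsection{OCS-based and Hybrid Networks}
For one coflow on one OCS core, Sunflow~\cite{Sunflow} and Reco-Sin~\cite{Tan2021} are $2$-approximations in the not-all-stop and all-stop models, respectively. Reco-Sin rounds demands up to multiples of a fixed length, and demand quantization was used earlier by Towles and Dally~\cite{Towles}. We use it too, with a length chosen to suit our assignment step. Wang \textit{et al.}~\cite{WangHybrid} split traffic between one EPS and one OCS. For $m$ not-all-stop cores, Wang \textit{et al.}~\cite{WangK} obtained the weighted ratios $32m$ and $32m+2$ for zero and arbitrary release times.

The closest works are~\cite{ChenA,ChenB}. We start from the linear program (LP) of~\cite{ChenA}. Our final rounding step is the iterative relaxation of~\cite{ChenB}, which is a form of the rounding theorem of Karp \textit{et al.}~\cite{Karp}.

\subsection{Machine Scheduling with Setup Times}
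Flows of one port pair behave like a class of jobs with a common setup, except that they occupy two ports. For class setups on unrelated machines, Jansen \textit{et al.}~\cite{Jansen} showed that a logarithmic ratio is best possible unless $\mathrm{NP}\subseteq\mathrm{RP}$. We avoid this barrier because a flow has the same size on every core, so the sets of cores on which the flows fit are nested. Correa \textit{et al.}~\cite{Correa} studied splittable jobs with setups, and the inequality that we add to the LP is the analogue of their strengthening. Our bundles consume a fractional solution in sorted order, in the spirit of Shmoys and Tardos~\cite{ST}.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
There are $N$ input ports, $N$ output ports, and $m$ cores. Each port has a separate link to each core. Core $q$ has a rate $r_q>0$ and a delay $\delta_q$, which is zero for an EPS and positive for an OCS.
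\begin{itemize}
\item On an \textbf{EPS core}, the flows at any port may be sent at any rates that sum to at most $r_q$.
\item On an \textbf{OCS core}, data is sent at rate $r_q$ along circuits that form a matching between inputs and outputs. There are no circuits at time $0$. Establishing a circuit blocks its two ports on that core for time $\delta_q$. On an all-stop core, any number of circuits can be changed in one reconfiguration of length $\delta_q$, but no port of the core transmits during it.
\end{itemize}

\subsection{Traffic Model}
There are $n$ flows, partitioned into nonempty coflows. Flow $f$ has an input port, an output port, and a size $d_f>0$. For a set $S$ of flows, write $d(S)=\sum_{f\in S}d_f$. Coflow $k$ has a release time $a_k\ge0$ and a weight $w_k>0$. All data are rational.

A \emph{class} is a maximal set of flows that may share a circuit. In the reuse model, a class consists of all flows of one port pair. In the per-flow model, it consists of a single flow. We write $\mathcal{E}(v)$ for the set of classes incident to port $v$, which may be an input or an output.

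\subsection{Problem Formulation}
A schedule chooses one core for each flow and sends all of its data there, possibly in several time intervals. Let $C_k$ be the time at which all flows of coflow $k$ have been sent. We minimize either $\max_kC_k$ with all $a_k=0$, or $\sum_kw_kC_k$ with no data of coflow $k$ sent before $a_k$. In each case, $\OPT$ is the optimum over non-splitting schedules in the model under consideration.

We choose the unit of time so that all numbers $d_f/r_q$, $\delta_q$, and $a_k$ are integers. Their encoding lengths remain polynomial. Sending the flows one after another gives a schedule that ends by
\[
H=\max_ka_k+\sum_f\min_q\,(\delta_q+d_f/r_q).
\]

\section{Approximation Algorithms for Minimizing the Makespan}\label{sec:makespan}
The algorithm solves an LP, partitions each class into bundles, assigns the bundles to cores, and schedules every core separately. We describe these steps in turn, give a separate rule for EPS networks, and then derive the guarantees.

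\subsection{LP Relaxation}
Fix a time bound $T>0$ and disregard the cores with $\delta_q\ge T$. Within time $T$, a port can send or receive at most
\[
B_q=r_q(T-\delta_q)
\]
units of data on core $q$. Let $x_{fq}$ be the fraction of flow $f$ on core $q$, and let $y_{eq}$ be the extent to which class $e$ is set up on $q$. With the abbreviation $z_{eq}=\sum_{f\in e}d_fx_{fq}$, the system LP($T$) is
\begin{subequations}\label{lp}
\begin{align}
&\textstyle\sum_q x_{fq}=1 && \forall f,\label{lp:a}\\
&\textstyle\sum_{e\in\mathcal{E}(v)}\left(z_{eq}/r_q+\delta_qy_{eq}\right)\le T && \forall v,q,\label{lp:b}\\
&0\le x_{fq}\le y_{eq} && \forall e,\ f\in e,\ q,\label{lp:c}\\
&x_{fq}=0\quad\text{if }d_f>B_q && \forall f,q,\label{lp:d}\\
&z_{eq}\le B_qy_{eq} && \forall e,q.\label{lp:e}
\end{align}
\end{subequations}
Constraints (\ref{lp:a})--(\ref{lp:d}) are those of~\cite{ChenA}. Constraint (\ref{lp:e}) says that a fraction of a circuit carries at most the same fraction of $B_q$. The variables $y_{eq}$ have no explicit upper bound, so on EPS cores they impose no restriction.

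For an assignment of flows to cores, the \emph{busy time} of port $v$ on core $q$ is the transmission time of its flows on $q$, plus $\delta_q$ for every class in $\mathcal{E}(v)$ that has a flow on $q$.

\begin{lem}\label{lem:relax}
If a schedule completes a set of flows by time $T$, then its assignment of these flows has all busy times at most $T$. If an assignment of a set of flows has all busy times at most $T$, then LP($T$) is feasible for these flows.
\end{lem}
\begin{proof}
Each class that uses an OCS core needs at least one circuit there. At one port, the establishments of these circuits and the transmissions occupy disjoint periods. On an EPS core, the total rate at a port is at most $r_q$. This proves the first claim.

For the second, let $x$ be the indicator of the assignment, and let $y_{eq}$ indicate whether $e$ has a flow on $q$. Then (\ref{lp:a})--(\ref{lp:c}) hold. If $y_{eq}=1$, then $\delta_q+z_{eq}/r_q\le T$, which gives $\delta_q<T$, (\ref{lp:d}), and (\ref{lp:e}).
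\end{proof}

\subsection{Computing the Time Bound}\label{sec:search}
Let $T^\circ$ be the minimum, over all assignments, of the largest busy time. It is an integer, and $1\le T^\circ\le\OPT\le H$. We use the usual search for dual approximation algorithms~\cite{HS}.

Consider any test that succeeds for all $T\ge T^\circ$, and declare it to fail at $T=0$. Binary search on $\{0,\dots,H\}$ finds an integer $T$ at which the test succeeds and such that it fails at $T-1$. Then $T-1<T^\circ$, and hence $T\le\OPT$. By Lemma~\ref{lem:relax}, feasibility of LP($T$) is such a test. We thus obtain, in polynomial time, a value $T\le\OPT$ and a solution $(x,y)$ of LP($T$).

\subsection{Bundling}\label{sec:bundle}
Fix a class $e$ and write $y_q=y_{eq}$ and $z_q=z_{eq}$. Number the cores so that $B_1\ge B_2\ge\cdots$. A \emph{bundle} $b$ is a subset of $e$, and its size is $\sigma_b=d(b)$. Suppose that a bundle of size $\sigma$ has the cost
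\[
c_q(\sigma)=\alpha_q+\beta_q\sigma\qquad(\alpha_q\ge0,\ \beta_q>0)
\]
on core $q$. The coefficients will be chosen in Section~\ref{sec:sched}. We give the class the \emph{budget}
\begin{equation}\label{eq:budget}
A_{eq}=2\bigl(\alpha_q\max\{y_q,\,2z_q/B_q\}+\beta_qz_q\bigr)
\end{equation}
on core $q$. Algorithm~\ref{alg:bundle} keeps track of the unspent budgets $R_q$. A size $\sigma$ is currently \emph{affordable} if
\[
\sum_{q:\,B_q\ge\sigma}\frac{R_q}{c_q(\sigma)}\ge1.
\]
The algorithm repeatedly forms a bundle of affordable size and spreads it fractionally over the first cores that still have budget.

\begin{algorithm}[ht]
\caption{Bundling One Class}\label{alg:bundle}
\begin{algorithmic}[1]
\STATE List the flows of $e$ by non-increasing size, and set $R_q\leftarrow A_{eq}$ for all $q$.
\WHILE{the list is not empty}
\STATE Remove the longest nonempty prefix $b$ of the list whose total size is affordable.\label{line:prefix}
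\FOR{$q=1,2,\dots$}
\STATE $\xi_{bq}\leftarrow\min\bigl\{R_q/c_q(\sigma_b),\ 1-\sum_{q'<q}\xi_{bq'}\bigr\}$
\STATE $R_q\leftarrow R_q-\xi_{bq}\,c_q(\sigma_b)$
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:bundle}
Let $(x,y)$ be feasible for LP($T$). Algorithm~\ref{alg:bundle} partitions $e$ into bundles in polynomial time. Its shares $\xi_{bq}\ge0$ satisfy
\[
\sum_q\xi_{bq}=1,\qquad \xi_{bq}>0\ \Rightarrow\ \sigma_b\le B_q,\qquad \sum_b\xi_{bq}\,c_q(\sigma_b)\le A_{eq}.
\]
\end{lem}
\begin{proof}
The cores with $B_q\ge\sigma_b$ form a prefix of the order. So the three properties hold by construction, provided that line~\ref{line:prefix} always finds a bundle. After each iteration, at most one budget is partly spent. Its value is an affine function of the previous such value, with coefficients of polynomial length, so all numbers keep polynomial length.

Suppose that line~\ref{line:prefix} fails after bundles $1,\dots,h-1$ have been formed, and let $f$ be the first remaining flow. Let $Q=\{q:B_q\ge d_f\}$. For the analysis, add a last bundle $h=\{f\}$ with shares $\xi_{hq}=R_q/c_q(d_f)$ for $q\in Q$ and zero elsewhere. Since $d_f$ is not affordable, these shares sum to less than $1$. Every earlier bundle has size at least $d_f$, so it uses only cores in $Q$. Let $F$ be the union of the $h$ bundles and let $D=d(F)$. Then
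\begin{equation}\label{eq:exhaust}
\sum_{b=1}^h\xi_{bq}\,c_q(\sigma_b)=A_{eq}\quad(q\in Q),\qquad\qquad \sum_{b,q}\xi_{bq}\,\sigma_b<D.
\end{equation}
Define
\[
\ell_q=\min\{B_q/2,\,D\},\qquad \varepsilon_q=\frac{\alpha_q}{c_q(\ell_q)}\in[0,1],\qquad V=\sum_{q\in Q}A_{eq}\frac{\ell_q}{c_q(\ell_q)}.
\]
Thus $V$ is the amount of data that the budgets would pay for if core $q$ received only bundles of size $\ell_q$. We show that $V\ge2D$ and that $V<2D$.

\emph{Step 1: the lower bound.} Let $z'_q=\sum_{f'\in F}d_{f'}x_{f'q}$. We have $z'_q\le z_q$, and $z'_q\le Dy_q$ by (\ref{lp:c}). Hence $z'_q/\ell_q\le\max\{y_q,2z_q/B_q\}$, and (\ref{eq:budget}) gives
\[
A_{eq}\ge2z'_q\left(\frac{\alpha_q}{\ell_q}+\beta_q\right)=2z'_q\,\frac{c_q(\ell_q)}{\ell_q}.
\]
All flows of $F$ have size at least $d_f$, so (\ref{lp:a}) and (\ref{lp:d}) give $\sum_{q\in Q}z'_q=D$. Therefore $V\ge2D$.

\emph{Step 2: the loss caused by small bundles.} For every $\sigma$,
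\[
\frac{\ell_q\,c_q(\sigma)}{c_q(\ell_q)}=\sigma+\varepsilon_q(\ell_q-\sigma).
\]
For $0<t\le D$, put
\[
Q_t=\{q:\ell_q\ge t\}=\{q:B_q\ge2t\},\qquad G(t)=\sum_{b:\,\sigma_b<t}\ \sum_{q\in Q_t}\varepsilon_q\,\xi_{bq}.
\]
A pair $(b,q)$ contributes to $G(t)$ exactly when $\sigma_b<t\le\ell_q$. Together with (\ref{eq:exhaust}), this gives
\begin{equation}\label{eq:upper}
V<D+\sum_{b,q}\xi_{bq}\,\varepsilon_q\max\{\ell_q-\sigma_b,0\}=D+\int_0^DG(t)\,dt.
\end{equation}

\emph{Step 3: $G(t)\le1$ for all $t\in(0,D]$.} Let $b$ be the first bundle with $\sigma_b<t$. If there is none, or if $b=h$, the claim is immediate. Otherwise, let $d$ be the size of the first flow of bundle $b+1$, and let $s=\sigma_b+d$. Then $d\le\sigma_{b+1}$, and $d\le\sigma_b$ because the list is sorted. In particular, $s<2t\le B_q$ for all $q\in Q_t$.

The size $s$ was not affordable when $b$ was formed. Bundles $b,\dots,h$ are paid from the budgets that remained at that moment, so
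\begin{equation}\label{eq:closed}
\sum_{b'\ge b}\ \sum_{q\in Q_t}\xi_{b'q}\,\frac{c_q(\sigma_{b'})}{c_q(s)}<1.
\end{equation}
We claim that no bundle after $b+1$ has a positive share in $Q_t$. Otherwise, $Q_t$ still had budget after $b+1$ was spread. Since $Q_t$ is a prefix of the cores, both $b$ and $b+1$ would then have total share $1$ in $Q_t$. But
\[
\frac{c_q(\sigma_b)}{c_q(s)}\ge\frac{\sigma_b}{s}\qquad\text{and}\qquad\frac{c_q(\sigma_{b+1})}{c_q(s)}\ge\frac{c_q(d)}{c_q(s)}\ge\frac ds,
\]
so these two bundles would contribute at least $1$ to (\ref{eq:closed}), which is impossible.

Hence only $b$ and $b+1$ can contribute to $G(t)$. For $b'\in\{b,b+1\}$ and $q\in Q_t$, we have $\ell_q>\sigma_b$ and $d\le\sigma_{b'}$, and so
\[
\varepsilon_q\le\frac{\alpha_q}{c_q(\sigma_b)}\le\frac{\alpha_q+\beta_qd}{c_q(\sigma_b)+\beta_qd}=\frac{c_q(d)}{c_q(s)}\le\frac{c_q(\sigma_{b'})}{c_q(s)}.
\]
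Now (\ref{eq:closed}) gives $G(t)\le1$. By (\ref{eq:upper}), $V<2D$, which contradicts Step~1.
\end{proof}

\subsection{Rounding}
Each bundle is now an indivisible item with one input port and one output port. The next lemma is the rounding of~\cite{ChenB} (see also~\cite{Karp}), stated with a separate weight bound for each core. We include its short proof.

\begin{lem}\label{lem:round}
Let $\xi$ be a fractional assignment of bundles to cores. Suppose that bundle $b$ has a weight $g_{bq}\in[0,P_q]$ on core $q$ whenever $\xi_{bq}>0$. In polynomial time, each bundle can be assigned to a core with $\xi_{bq}>0$ so that the weight at every port $v$ of every core $q$ is at most
\[
\sum_{b\text{ at }v}g_{bq}\,\xi_{bq}+2P_q.
\]
\end{lem}
\begin{proof}
Call each pair $(v,q)$ a row. Variables equal to $0$ or $1$ are fixed permanently, and the others are free. A row is released, also permanently, once the sum of $1-\xi_{bq}$ over its free variables is at most $2$.

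Suppose that there are $\nu>0$ free variables, belonging to $n'$ bundles. The sum of $1-\xi_{bq}$ over these variables is $\nu-n'>0$. Every variable lies in two rows, so fewer than $\nu-n'$ rows are unreleased. Require the shares of each bundle to sum to $1$, and each unreleased row to keep its initial fractional weight. These are fewer than $\nu$ equations in the free variables, and the current point satisfies them. A vertex of their solution set in $[0,1]^\nu$ therefore has an integral coordinate. Move to such a vertex and repeat.

When a row is released, it still has its initial fractional weight. Raising all its free variables to $1$ would add at most $2P_q$.
\end{proof}

\subsection{Scheduling on Each Core}\label{sec:sched}
We use the Birkhoff--von Neumann decomposition in the following form~\cite{Qiu2015,ChenA}. A nonnegative $N\times N$ matrix with largest row or column sum $\Delta$ is dominated entrywise by a nonnegative combination of at most $N^2$ permutation matrices, with coefficients summing to $\Delta$. The combination can be found in polynomial time, and its coefficients are integers if the matrix is integral. In particular, an EPS core can finish within its largest busy time.

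On an OCS core $q$, we choose a \emph{slot length} $s_q>0$. A bundle of size $\sigma$ needs $\lceil\sigma/(r_qs_q)\rceil$ slots.

\begin{lem}\label{lem:slots}
Suppose that at each port of an OCS core $q$, the assigned bundles need at most $\Delta$ slots in total. Then a schedule of length at most $\Delta(s_q+\delta_q)$ can be found in polynomial time. It is valid for both OCS types, and each established circuit serves only one bundle.
\end{lem}
\begin{proof}
Decompose the integral matrix that counts the slots needed by each port pair. Repeating each permutation according to its coefficient gives at most $\Delta$ rounds. A round consists of one simultaneous reconfiguration and a transmission period of length $s_q$. The bundles of each pair take, one after another, the required numbers of rounds containing that pair. Merging consecutive rounds that have the same permutation and serve the same bundles leaves at most $N^2+n$ configurations. These can be computed directly from the coefficients.
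\end{proof}

In the reuse model, we set, for each OCS core,
\begin{equation}\label{eq:param}
K_q=\max\bigl\{1,\lceil T/\delta_q\rceil-2\bigr\},\qquad s_q=\frac{T-\delta_q}{K_q},\qquad c_q(\sigma)=1+\frac{K_q\sigma}{B_q}.
\end{equation}
A bundle of size $\sigma\le B_q$ then needs $\lceil K_q\sigma/B_q\rceil\le\min\{K_q,c_q(\sigma)\}$ slots. For an EPS core, we set $c_q(\sigma)=\sigma/r_q$. Algorithm~\ref{alg:main} combines the steps.

\begin{algorithm}[ht]
\caption{Scheduling with Circuit Reuse}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a solution $(x,y)$ of LP($T$)
\STATE Apply Algorithm~\ref{alg:bundle} to every class, with the costs $c_q$ above.
\STATE Set $g_{bq}=\lceil K_q\sigma_b/B_q\rceil$ on OCS cores and $g_{bq}=\sigma_b/r_q$ on EPS cores.
\STATE Assign all bundles by Lemma~\ref{lem:round}.
\STATE Schedule EPS cores by Birkhoff--von Neumann decomposition and OCS cores by Lemma~\ref{lem:slots}.
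\end{algorithmic}
\end{algorithm}

\subsection{A Greedy Rule for EPS Networks}
Suppose that all cores are EPS, so that $B_q=r_qT$. Consider the flows by non-increasing size. Place flow $f$ on any core $q$ such that $d_f\le B_q$ and, after $f$ is added, each of its two ports has at most $\frac{14}{5}B_q$ units of data on $q$. The rule fails if there is no such core.

We analyze this rule with a weighting function, as is customary in bin packing~\cite{Johnson}. For $d\ge1$, let
\[
\psi(d)=\begin{cases}3/2,& 7/4\le d<9/5,\\ \lfloor4d\rfloor/4,&\text{otherwise,}\end{cases}
\]
and write $\psi(S)=\sum_{f\in S}\psi(d_f)$.

\begin{lem}\label{lem:weight}
Let $B\ge1$, and let $S$ be a set of flows with sizes in $[1,B]$.
(a) If $d(S)\le B$, then $\psi(S)\le\psi(B)$.
(b) If $d(S)>\frac{14}{5}B-1$, then $\psi(S)\ge2\psi(B)$.
\end{lem}
\begin{proof}
(a) The function $\psi$ is non-decreasing, which settles the case $|S|\le1$. If $|S|\ge2$, then $B\ge2$ and $\psi(S)\le\sum_{f\in S}\lfloor4d_f\rfloor/4\le\lfloor4B\rfloor/4=\psi(B)$.

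(b) Let $p=\psi(B)\le B$, and suppose that $\psi(S)<2p$. The values of $\psi$ are multiples of $1/4$ and are at least $1$. Hence $\psi(S)\le2p-\frac14$ and $|S|\le2p-\frac12$. Both cases in the definition of $\psi$ satisfy $d\le1.1\,\psi(d)+0.15$, so
\[
d(S)\le1.1\left(2p-\tfrac14\right)+0.15\,|S|.
\]
We show that $d(S)\le2.8B-1$ for every value of $p$.
\begin{itemize}
\item If $p=1$, then $|S|\le1$ and $d(S)\le B\le2.8B-1$.
\item If $p\in\{5/4,3/2\}$, then $|S|\le2$ and $B\ge5/4$, so $d(S)\le2B\le2.8B-1$.
\item If $p=7/4$, then $|S|\le3$ and $B\ge9/5$, so $d(S)\le4.025<4.04\le2.8B-1$.
\item If $p=2$, then $|S|\le3$, so $d(S)\le4.575<4.6\le2.8B-1$.
\item If $p\ge9/4$, then $d(S)\le2.5p-0.35\le2.8p-1\le2.8B-1$.\qedhere
\end{itemize}
\end{proof}

\begin{lem}\label{lem:greedy}
If all cores are EPS and $T\ge T^\circ$, the greedy rule assigns every flow.
\end{lem}
\begin{proof}
Suppose that it fails at a flow $f$ with ports $i$ and $j$. Choose the unit of data so that $d_f=1$. Let $F_i$ and $F_j$ be the sets of flows at $i$ and at $j$ considered up to and including $f$. They have size at least $1$. An assignment with busy times at most $T$ places them on cores of $Q=\{q:B_q\ge1\}$, so Lemma~\ref{lem:weight}(a) gives
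\[
\psi(F_i)+\psi(F_j)\le2\sum_{q\in Q}\psi(B_q).
\]
On each core $q\in Q$, the greedy rule has placed at $i$ or at $j$ a set $S_q$ of flows with sizes in $[1,B_q]$ and $d(S_q)>\frac{14}{5}B_q-1$. The sets $S_q$ are disjoint subsets of $(F_i\cup F_j)\setminus\{f\}$. Lemma~\ref{lem:weight}(b) therefore gives
\[
\psi(F_i)+\psi(F_j)>\sum_{q\in Q}\psi(S_q)\ge2\sum_{q\in Q}\psi(B_q),
\]
a contradiction.
\end{proof}

\subsection{Analysis}
We first compare schedules with the LP. This form of the result is needed again in Section~\ref{sec:wct}. Part (b) below is due to~\cite{ChenB}.

\begin{lem}\label{lem:lprel}
From a solution of LP($T$), one can compute in polynomial time a non-splitting schedule of length at most $\rho T$, where
(a) $\rho=8$ in the reuse model,
(b) $\rho=3$ if all cores are EPS, and
(c) $\rho=35/6$ in the per-flow model.
\end{lem}
\begin{proof}
(a) Run Algorithm~\ref{alg:main}, and fix a port $v$ and a core $q$. Since $g_{bq}\le c_q(\sigma_b)$, Lemma~\ref{lem:bundle} bounds the fractional weight at $(v,q)$ by $\sum_{e\in\mathcal{E}(v)}A_{eq}$.

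If $q$ is an EPS core, then $A_{eq}=2z_{eq}/r_q$, so this sum is at most $2T$ by (\ref{lp:b}). Lemma~\ref{lem:round} applies with $P_q=T$, and the core finishes by $4T$.

Now let $q$ be an OCS core, and write $K=K_q$ and $u_e=z_{eq}/B_q$. By (\ref{lp:e}), $u_e\le y_{eq}$, and hence $\max\{y_{eq},2u_e\}\le y_{eq}+u_e$. By (\ref{eq:param}), $(K+2)\delta_q\ge T$. Therefore
\begin{align*}
A_{eq}&\le2\bigl((y_{eq}-u_e)+(K+2)u_e\bigr)\\
&\le\frac{2(K+2)}{T}\bigl(\delta_q(y_{eq}-u_e)+Tu_e\bigr)
=\frac{2(K+2)}{T}\left(\delta_qy_{eq}+\frac{z_{eq}}{r_q}\right).
\end{align*}
By (\ref{lp:b}), the fractional weight at $(v,q)$ is at most $2(K+2)$. Lemma~\ref{lem:round} applies with $P_q=K$. After rounding, each port thus needs at most $2(K+2)+2K=4(K+1)$ slots. Moreover,
\[
s_q+\delta_q=\frac{T+(K-1)\delta_q}{K}\le\frac{2T}{K+1}.
\]
This is an equality for $K=1$, and for $K\ge2$ it follows from $(K+1)\delta_q<T$. By Lemma~\ref{lem:slots}, the core finishes by $8T$.

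(b) Treat each flow as a bundle and apply Lemma~\ref{lem:round} to $\xi=x$, with weights $d_f/r_q\le T$. Every busy time is at most $3T$.

(c) Again take $\xi=x$, and treat EPS cores as in (b). For an OCS core $q$, let
\[
\kappa=T/\delta_q,\qquad K=\max\{1,\lfloor2\kappa/3\rfloor\},\qquad s_q=(T-\delta_q)/K,
\]
and use the numbers of slots as weights. A flow with $x_{fq}>0$ needs at most $K$ slots by (\ref{lp:d}). It also needs at most $1+d_f/(r_q\delta_q)$ slots. This is clear if $K=1$. If $K\ge2$, then $\kappa\ge3$ and $K\le\kappa-1$, so it follows from $s_q\ge\delta_q$.

Classes are single flows, so (\ref{lp:b}) and (\ref{lp:c}) bound the fractional weight at each port by $\kappa$. By Lemmas~\ref{lem:round} and~\ref{lem:slots}, the core finishes by
\[
(\kappa+2K)(s_q+\delta_q)=\left(3+\frac{\kappa-1}{K}+\frac{2(K-1)}{\kappa}\right)T.
\]
Since $\kappa<\frac32(K+1)$, we have $\frac{\kappa-1}{K}<\frac32+\frac1{2K}$. Since $K=1$ or $\kappa\ge\frac32K$, we have $\frac{2(K-1)}{\kappa}\le\frac43-\frac4{3K}$. The factor is therefore at most $3+\frac32+\frac43=\frac{35}{6}$.
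\end{proof}

\begin{thm}\label{thm:main}
In the reuse model, there is a deterministic polynomial-time algorithm whose makespan is at most
\begin{itemize}
\item $\min\{\tau,m,14/5\}\,\OPT$ if all cores are EPS;
\item $2\min\{\tau,m,4\}\,\OPT\le8\,\OPT$ for any mixture of EPS, not-all-stop OCS, and all-stop OCS cores.
\end{itemize}
\end{thm}
\begin{proof}
The search of Section~\ref{sec:search} and Lemma~\ref{lem:lprel}(a) give a schedule of length at most $8\,\OPT$. If all cores are EPS, we use the greedy rule as the test in that search, which is valid by Lemma~\ref{lem:greedy}. This gives a schedule of length at most $\frac{14}{5}\OPT$.

For small $\tau$ or $m$, we use the heavy-core rounding of~\cite[Lemma~4.4]{ChenA}. It finds, in polynomial time, an assignment whose busy times are at most $\Lambda=\min\{\tau,m\}\,\OPT$. Its EPS cores finish by $\Lambda$. On each OCS core, form one bundle per port pair and take $s_q=\delta_q$, as in Reco-Sin~\cite{Tan2021}. A bundle of size $\sigma$ needs at most $(\delta_q+\sigma/r_q)/\delta_q$ slots, so each port needs at most $\Lambda/\delta_q$ slots. By Lemma~\ref{lem:slots}, the core finishes by $2\Lambda$, whichever OCS type it has. We return the shortest of the schedules computed.
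\end{proof}

\begin{thm}\label{thm:perflow}
In the per-flow model, there is a deterministic polynomial-time $35/6$-approximation for the makespan on any mixture of the three core types.
\end{thm}
\begin{proof}
Combine the search of Section~\ref{sec:search} with Lemma~\ref{lem:lprel}(c).
\end{proof}

\section{Approximation Algorithm for Minimizing the Total Weighted Completion Time}\label{sec:wct}
We now combine Lemma~\ref{lem:lprel} with two known techniques. The first stretches a fractional solution to obtain deadlines~\cite{QS,Im}. The second groups the deadlines on a shifted geometric grid~\cite{Chakrabarti}. Throughout, $\rho\ge3$ is the applicable constant of Lemma~\ref{lem:lprel}.

\subsection{LP Relaxation}
By our choice of the time unit, every coflow completes at time at least $1$. Since $\OPT\le H\sum_kw_k$, an optimal schedule ends by $H\sum_kw_k/\min_kw_k$. Let $\gamma=1.001$ and $t_l=\gamma^l$, and let $L$ be the first index for which $t_L$ reaches this bound. Then $L$ is polynomial in the input length.

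The variable $\theta_{kl}$ is the fraction of coflow $k$ completed by time $t_l$. We minimize
\[
Z=\sum_kw_k\sum_{l=0}^Lt_l\,(\theta_{kl}-\theta_{k,l-1})
\]
subject to the following linear constraints.
\begin{itemize}
\item For each $k$, we have $0=\theta_{k,-1}\le\theta_{k0}\le\dots\le\theta_{kL}=1$, and $\theta_{kl}=0$ whenever $t_l<a_k$.
\item For each $l$, a separate set of variables $(x^l,y^l)$ satisfies (\ref{lp:b})--(\ref{lp:e}) with $T=t_l$. In addition, $\sum_qx^l_{fq}=\theta_{kl}$ for every coflow $k$ and each of its flows $f$.
\end{itemize}

\begin{lem}\label{lem:wrelax}
The optimal value of this LP is at most $\gamma\,\OPT$.
\end{lem}
\begin{proof}
Given an optimal schedule, let $\theta_{kl}=1$ if $C_k\le t_l$ and $\theta_{kl}=0$ otherwise, for $0\le l\le L$. Obtain $(x^l,y^l)$ by applying Lemma~\ref{lem:relax} to the coflows completed by $t_l$, and set all other variables to zero. This solution is feasible. Since $C_k\ge1$, the first $t_l\ge C_k$ is at most $\gamma C_k$.
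\end{proof}

\subsection{Rounding and Grouping}
\begin{lem}\label{lem:deadline}
One can compute in polynomial time deadlines $D_k>0$ with $D_k\ge a_k$ and $\sum_kw_kD_k\le2\gamma\,\OPT$, such that for every $T>0$, LP($T$) is feasible for the flows of the coflows with $D_k\le T$.
\end{lem}
\begin{proof}
Take an optimal LP solution. For $\lambda\in(0,1]$, let $l_k(\lambda)$ be the first $l$ with $\theta_{kl}\ge\lambda$, and let $D_k(\lambda)=t_{l_k(\lambda)}/\lambda$. Then $D_k(\lambda)\ge a_k$, and
\[
\int_0^12\lambda\sum_kw_kD_k(\lambda)\,d\lambda=2\sum_kw_k\int_0^1t_{l_k(\lambda)}\,d\lambda=2Z.
\]
Since $2\lambda$ is a probability density on $(0,1]$, some $\lambda$ has $\sum_kw_kD_k(\lambda)\le2Z\le2\gamma\,\OPT$. Rounding $\lambda$ up to the nearest of the values $\theta_{kl}$ changes no index $l_k(\lambda)$ and increases no deadline. So it suffices to try the positive values $\theta_{kl}$ and keep the best one.

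Fix this $\lambda$ and consider the coflows with $D_k\le T$, assuming that there are some. Let $l$ be the largest $l_k(\lambda)$ among them. Then $t_l\le\lambda T$, and $\theta_{kl}\ge\lambda$ for each of them. Set $x_{fq}=x^l_{fq}/\theta_{kl}$ for each flow $f$ of such a coflow $k$, and set $y=y^l/\lambda$. Constraint (\ref{lp:a}) holds by construction. The other constraints hold because $x\le x^l/\lambda$, $t_l/\lambda\le T$, and $B_q$ increases with the time bound.
\end{proof}

For $\phi>0$, let $\bar D_k$ be $D_k$ rounded up to the grid $\{\phi\,3^g:g\in\mathbb{Z}\}$. If $\phi=3^u$ with $u$ uniform in $[0,1)$, then $\log_3(\bar D_k/D_k)$ is uniform in $[0,1)$, so $\bar D_k$ has mean $2D_k/\ln3$. Hence some $\phi$ satisfies
\begin{equation}\label{eq:grid}
\sum_kw_k\bar D_k\le\frac{2}{\ln3}\sum_kw_kD_k.
\end{equation}
Decreasing $\phi$ until some $D_k$ lies on the grid does not increase the left-hand side. We can therefore find a suitable $\phi$ by trying $\phi=D_k$ for all $k$. The coflows with the same value $\bar D_k$ form a \emph{group}.

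\subsection{Scheduling and Analysis}
For the group with rounded deadline $T$, LP($T$) is feasible by Lemma~\ref{lem:deadline}. We compute a schedule of length at most $\rho T$ for this group by Lemma~\ref{lem:lprel}, and run it in the interval $[\rho T/2,\,3\rho T/2]$.

\begin{thm}\label{thm:wct}
For the total weighted coflow completion time with arbitrary release times, there is a deterministic polynomial-time algorithm with approximation ratio at most $44$ in the reuse model and at most $32$ in the per-flow model, for any mixture of core types. If all cores are EPS, the ratio is at most $16.5$.
\end{thm}
\begin{proof}
Distinct rounded deadlines differ by a factor of at least $3$, so the intervals of the groups do not overlap. A group with deadline $T$ starts at time $\rho T/2\ge T$, when all its coflows have been released. The schedule is therefore feasible, and $C_k\le\frac32\rho\bar D_k$. By (\ref{eq:grid}) and Lemma~\ref{lem:deadline},
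\[
\sum_kw_kC_k\le\frac{3\rho}{2}\cdot\frac{2}{\ln3}\cdot2\gamma\,\OPT\le5.47\,\rho\,\OPT.
\]
Substituting $\rho=8$, $35/6$, and $3$ gives the three bounds.
\end{proof}

\subsection{Discussion of the Guarantees}
We do not know whether any of the constants above is tight. The LP of~\cite{ChenA} has integrality gap at least $2$, as shown there. For the makespan with OCS cores, the factor $2$ is a barrier for every polynomial-time algorithm.

\begin{prop}\label{prop:hard}
Unless $\mathrm{P}=\mathrm{NP}$, the makespan cannot be approximated in polynomial time within any constant factor below $2$. This holds in both models, for one coflow and three OCS cores of either type.
\end{prop}
\begin{proof}
The following timetabling problem is NP-complete~\cite{Even}. We are given a simple bipartite graph and, for each vertex on one side, a set of forbidden colors from $\{1,2,3\}$. We must decide whether there is a proper edge coloring with these three colors that avoids the forbidden colors.

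Give every original edge the label $3$. For each color $c$ forbidden at a vertex $v$, add a new vertex $v'$, an edge $vv'$ with label $c$, and $c-1$ pendant edges at $v'$ with labels $1,\dots,c-1$. Call a proper edge coloring \emph{valid} if the color of each edge is at most its label. A valid coloring must give $vv'$ the color $c$. So the new graph, which is again simple and bipartite, has a valid coloring exactly when the original instance is solvable.

Fix a rational $\eta\in(0,1)$. The vertices become ports, and an edge with label $c$ becomes a flow of size $\eta^{2c}$. Core $q\in\{1,2,3\}$ has delay $1$ and rate $\eta^{2q-1}$. The transmission time of the flow is at most $\eta$ if $q\le c$ and at least $1/\eta$ otherwise. A valid coloring thus gives makespan at most $1+\eta$. Conversely, in a schedule of length less than $2$, each port has at most one circuit on each core, and no flow uses a core whose index exceeds its label. Such a schedule defines a valid coloring. Since $\eta$ can be arbitrarily small, the claim follows.
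\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
Non-splitting coflow scheduling with circuit reuse admits constant approximation ratios on any mixture of EPS and OCS cores: $8$ for the makespan and $44$ for the total weighted completion time. These are worst-case results, and we have not evaluated the algorithms experimentally. Assuming $\mathrm{P}\ne\mathrm{NP}$, the best makespan ratio now lies between $2$ and $8$ for hybrid networks with reuse, and between $3/2$ and $14/5$ for EPS networks. Our schedules reconfigure all circuits of a core together, so asynchronous reconfiguration may allow a smaller ratio on not-all-stop cores. The case in which coflows arrive online is also left for future work.

\end{document}
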